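# Replicable Reinforcement Learning with $S^2+SA$ Samples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning algorithm is *replicable* if two runs that share a random seed, but interact independently with the environment, return the same policy with probability at least $1-\rho$. For episodic problems with $S$ states, $A$ actions and a fixed horizon, the best known bound for finding an $\varepsilon$-optimal policy is $\tilde O(S^2A/(\rho^2\varepsilon^2))$ episodes, or $\tilde O(S^3A/(\rho^2\varepsilon^2))$ in polynomial time. We give a polynomial-time algorithm that uses $\tilde O((S^2/\rho^2+SA)/\varepsilon^2)$ episodes. This is optimal in $S$, $A$, $\rho$ and $\varepsilon$ up to logarithmic factors. One ingredient is a polynomial-time correlated sampler for product distributions whose disagreement probability is linear in Hellinger distance. We also show that, for horizon $H$ and small $\rho$, the sample complexity is $\tilde\Theta(S^2H^4/(\rho^2\varepsilon^2))$.

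## 1 Introduction

Training an agent twice in the same environment usually produces two different policies, which makes results in reinforcement learning (RL) hard to check. Impagliazzo et al. (2022) proposed a formal remedy: once the random seed is fixed, fresh data should almost always lead to the same output. Control problems are a demanding test of this requirement, because the data an agent sees depend on its earlier choices.

Eaton, Hussing, Kearns and Sorrell (2023) showed that replicability is compatible with exploration. Hopkins, Liu, Ye and Yoshida (2025) reduced the dependence on states and actions from $S^7A^7$ to $S^2A$. They proved that $S^2A$ is necessary when all state-action pairs are sampled equally often, but their lower bound for episodic algorithms is only $S^2$. Their polynomial-time variant loses a further factor of $S$. This leaves two questions. Must the cost of replicability be paid for every action? Does efficient computation require extra samples?

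We answer both in the negative. The table compares the bounds for a fixed horizon, omitting logarithms.

| Work | Episodes | Polynomial time |
|---|---|---|
| Eaton et al. (2023) | $S^7A^7/(\rho^2\varepsilon^5)+S^2A^2/\varepsilon^{10}$ | yes |
| Hopkins et al. (2025) | $S^3A/(\rho^2\varepsilon^2)$ | yes |
| Hopkins et al. (2025) | $S^2A/(\rho^2\varepsilon^2)$ | no |
| **Theorem 4.8** | $S^2/(\rho^2\varepsilon^2)+SA/\varepsilon^2$ | yes |

This paper contributes

- a polynomial-time correlated sampler for product distributions (Theorem 3.1),
- a polynomial-time replicable RL algorithm that is optimal in $S,A,\rho,\varepsilon$ up to logarithms (Theorem 4.8), and
- a lower bound of $\Omega(S^2H^4/(\rho^2\varepsilon^2))$ episodes, which is attained up to logarithms when $\rho$ is small (Section 5).

## 2 Preliminaries

### 2.1 Reinforcement learning

We work with a Markov decision process (MDP) with $S$ states, $A\ge2$ actions and horizon $H$. From now on a *state* $x$ includes its time step. The state set $\mathcal X$ therefore has layers $\mathcal X_1,\dots,\mathcal X_H$ and size $D=SH$.

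An episode starts at $x_1\sim\mu$. Action $a$ at $x\in\mathcal X_h$ yields a random reward in $[0,1]$ with mean $R(x,a)$, and a next state drawn from $P(\cdot\mid x,a)$. None of $\mu,R,P$ is known. Functions of the state are zero after layer $H$, and $Pf(x,a)=\sum_yP(y\mid x,a)f(y)$.

We write $V^\pi$ and $Q^\pi$ for the usual value functions, $J(\pi)=\mathbb E_\mu V^\pi$ for the return, and $d^\pi(x)$ for the probability that $\pi$ reaches $x$. The goal is a deterministic policy $\pi:\mathcal X\to[A]$ that is $\varepsilon$-optimal, meaning $J(\pi)\ge\max_{\pi'}J(\pi')-\varepsilon$. This is the setting of Hopkins et al. (2025). Discounted episodes, as in Eaton et al. (2023), are covered by scaling the reward at step $h$ by $\gamma^{h-1}$.

### 2.2 Replicability

**Definition** (Eaton et al., 2023; Karbasi et al., 2023). An algorithm is *$\rho$-replicable* if, on every MDP, two runs with the same internal randomness and independent interactions return different policies with probability at most $\rho$.

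Fix $\varepsilon,\rho,\delta\in(0,1)$ and let
$$L=\lceil C_0\ln(SAH/(\varepsilon\rho\delta))\rceil$$
for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $L$. A quantity is *negligible* if it is at most $\mathrm{poly}(S,A,H,1/\varepsilon,1/\rho,L)\,e^{-L/2}$, for a polynomial that does not depend on $C_0$. "W.h.p." means except with negligible probability. We choose $C_0$ so that all negligible terms together are at most $\min(\delta,\rho/4)$.

Our algorithms abort with a fixed output if they exceed a stated resource bound, so these bounds hold in the worst case. Running time counts elementary operations on real numbers.

For nonnegative vectors, let $\mathrm{hel}(w,w')=\|\sqrt w-\sqrt{w'}\|_2$. For product distributions, let $\mathrm{dist}(p,p')^2=\sum_i\mathrm{hel}(p_i,p_i')^2$. The distribution $\mathrm{softmax}(f)$ is proportional to $e^f$. We use two known facts.

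**Lemma 2.1.** We have $\mathrm{hel}(\mathrm{softmax}(f),\mathrm{softmax}(f'))\le\frac12\|f-f'\|_\infty$. Conditioning a distribution on an event of probability $1-t$ moves it by at most $\sqrt{2t}$ in $\mathrm{hel}$.

*Proof.* Let $p_s=\mathrm{softmax}(f+s(f'-f))$. The norm of $\frac{d}{ds}\sqrt{p_s}$ is half the standard deviation of $f'-f$ under $p_s$. Integrating gives the first claim. In the second, $\mathrm{hel}^2=2-2\sqrt{1-t}\le 2t$. ∎

**Lemma 2.2** (Exponential shifts; Miller et al., 2015). Add independent exponential variables of mean $\lambda$ to finitely many fixed reals. The probability that more than $k$ of the sums lie within $t$ of the largest is at most $(1-e^{-t/\lambda})^k$.

*Proof.* Condition on which $k$ sums are largest and on all the other sums, whose maximum we call $v$. By memorylessness, the top $k$ sums are independent, and each stochastically dominates $v$ plus a fresh exponential. The event requires all of them to be at most $v+t$. ∎

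## 3 Replicable selection in polynomial time

A replicable RL algorithm must make about $S$ choices at once. Making them separately lets the disagreement probabilities add, which costs a factor of $S$ in samples. Joint correlated sampling avoids this loss, but the standard procedures search an exponentially large product space.

We instead merge coordinates along a binary tree and keep a short weighted list of partial outcomes at each node. Ordinary resampling would make these lists change abruptly with the input. We therefore let entries fade in and out over a wide range of logarithmic scales.

Let $p=p_1\otimes\dots\otimes p_d$, where each coordinate takes $k$ values. Set
$$\ell=\lceil\log_2d\rceil+3,\qquad m=96d^2L,\qquad \chi(s)=\sqrt{12/\ell^3}\,\max\{0,\min(s,\ell-s)\}.$$
Then $\int\chi^2=1$, $\int(\chi')^2=12/\ell^2$ and $\chi\le1$. Given weights $w\ge0$ and independent unit-rate Poisson processes $\Pi_y$ on $(0,\infty)$, define
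$$\mathsf{Thin}(w)(y)=\sum_{t\in\Pi_y}\frac{w(y)}{t}\,\chi\Big(\ln\frac{t}{m\,w(y)}\Big)^2,$$
with value zero when $w(y)=0$. Only points $t\in[m\,w(y),\,me^\ell w(y)]$ contribute, and each contributes at most $1/m$.

> **Algorithm 1: $\mathsf{Select}(p)$**
>
> 1. Place $p_1,\dots,p_d$ at the leaves of a binary tree of depth $\lceil\log_2d\rceil$.
> 2. At each node $v$ with children $v_1,v_2$, set $w_v=\mathsf{Thin}(w_{v_1}\otimes w_{v_2})$. Each node has its own Poisson processes.
> 3. With $w$ the weights at the root, return $\arg\min_y E_y/w(y)$, where the $E_y$ are independent standard exponentials.

**Theorem 3.1.** For every integer $L\ge1$, Algorithm 1 can be run in time $\mathrm{poly}(d,k,L)$ so that the following hold up to an additive $\mathrm{poly}(d,k,L)e^{-L}$.

1. For every set $B$, $\Pr[\mathsf{Select}(p)\in B]\le2p(B)$.
2. With shared randomness, $\Pr[\mathsf{Select}(p)\ne\mathsf{Select}(p')]\le21\,\mathrm{dist}(p,p')$.

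*Proof.* **One thinning.** Substituting $s=\ln t$ gives $\mathbb E\,\mathsf{Thin}(w)(y)=w(y)$. Now suppose $w(y)=a^2$ and $w'(y)=b^2$ with $a,b>0$, and put $\Delta=2\ln(a/b)$. Cauchy–Schwarz over the points of $\Pi_y$ gives
$$\mathbb E\sqrt{\mathsf{Thin}(w)(y)\,\mathsf{Thin}(w')(y)}\ \ge\ ab\int\chi(s)\chi(s+\Delta)\,ds\ \ge\ ab\,(1-6\Delta^2/\ell^2).$$
The last step uses $\|\chi-\chi(\cdot+\Delta)\|_2^2\le\Delta^2\|\chi'\|_2^2$. The logarithmic mean is at least the geometric mean, so $ab\Delta^2\le4(a-b)^2$. Summing over $y$, where terms with $ab=0$ are immediate, we obtain
$$\mathbb E\,\mathrm{hel}(\mathsf{Thin}(w),\mathsf{Thin}(w'))^2\le(1+48/\ell^2)\,\mathrm{hel}(w,w')^2.\tag{1}$$

**The tree.** Sibling subtrees are independent, so $\mathbb Ew_v$ is the product of the $p_i$ below $v$. Thus
$$z_v:=\mathbb E\,\mathrm{hel}(w_v,w_v')^2=2-2\,\mathbb E\langle\sqrt{w_v},\sqrt{w_v'}\rangle.$$
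Before thinning, the corresponding quantity is $2-2(1-z_{v_1}/2)(1-z_{v_2}/2)\le z_{v_1}+z_{v_2}$. By (1) and $\ell^2\ge12(\ell-3)$,
$$z_{\rm root}\le(1+48/\ell^2)^{\ell-3}\,\mathrm{dist}(p,p')^2\le e^4\,\mathrm{dist}(p,p')^2.\tag{2}$$

**Mass and time.** Suppose the input to $\mathsf{Thin}$ has total mass in $[1/2,2]$. The output mass is a Poisson sum with jumps at most $1/m$. By the Chernoff bound, it is within a factor $1\pm\frac1{4d}$ of the input mass, except with probability $2e^{-L}$. There are fewer than $d$ thinnings, so by induction all masses stay in $[1/2,2]$.

The number of contributing points at a node is then Poisson with mean at most $2me^\ell=O(d^4L)$. Each $\Pi_y$ is needed only on $[0,2me^\ell]$, and only for $y$ in the support of the input. We abort if a mass leaves $[1/2,2]$ or one of these point counts exceeds $6me^\ell$. This has probability at most $\mathrm{poly}(d,k,L)e^{-L}$, and otherwise the running time is polynomial.

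The randomness is an exponentially long table of uniform variables, of which one run reads at most $n=\mathrm{poly}(d,k,L)$. A $2n$-wise independent table gives two runs the same joint law. For entry $i$, one can use the fractional part of a polynomial in $i$ with $2n$ independent uniform coefficients in $[0,1)$.

**The root.** Step 3 returns $y$ with probability $w(y)/\|w\|_1\le2w(y)$. Since $\mathbb Ew=p$, the first claim follows. Let $Z=\sum_j\max(w(j),w'(j))\ge1/2$. An outcome $y$ in both supports wins in both runs with probability
$$\Big(\sum_j\max\Big\{\frac{w(j)}{w(y)},\frac{w'(j)}{w'(y)}\Big\}\Big)^{-1}\ge\frac{\min(w(y),w'(y))}{Z}.$$
The runs therefore disagree with probability at most $\|w-w'\|_1/Z\le2\,\mathrm{hel}(w,w')/\sqrt Z$. Now apply (2) and $2\sqrt2e^2<21$. ∎

For $z\in[-\frac12,k-1]^d$, let $\mathsf{Round}(z)$ apply $\mathsf{Select}$ to the distributions $p_i(j)\propto e^{-2L|j-z_i|}$ on $\{0,\dots,k-1\}$.

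**Corollary 3.2.** Up to the same additive error probability, $\|\mathsf{Round}(z)-z\|_\infty\le1$ and
$$\Pr[\mathsf{Round}(z)\ne\mathsf{Round}(z')]\le21L\|z-z'\|_2.$$

*Proof.* Some $j$ is within $1/2$ of $z_i$, so any $j$ farther than $1$ has $p_i(j)\le e^{-L}$. Lemma 2.1 gives $\mathrm{dist}(p,p')\le L\|z-z'\|_2$. ∎

In particular, rounding rescaled empirical means answers $d$ statistical queries $\rho$-replicably to tolerance $t$, using $\tilde O(d/(\rho^2t^2))$ samples and polynomial time.

## 4 Algorithms

We separate exploration from planning. Exploration assigns each state a number $u(x)$ that measures how poorly it can be sampled. Planning tolerates larger errors where $u$ is larger. The function $u$ must be replicable, but the policies used to collect data need not be. Set
$$\beta=\frac{\varepsilon}{300H},\qquad\kappa=\frac{\beta}{25600DL^2},\qquad\text{so that }1/\kappa=\tilde O(SH^2/\varepsilon).$$

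**Definition 4.1.** Let $u:\mathcal X\to\{1,\frac12,\frac14,\dots\}$. Suppose an episode halts with probability $u(x)$ whenever it arrives at $x$. Then $\mathrm{halt}(u)$ is the largest halting probability of any policy. A *cover* for $u$ is a mixture of policies $\psi$ with $d^\psi(x)\ge\kappa/u(x)$ whenever $u(x)<1$.

A *visit* to $x$ is an episode that reaches $x$, after which we act as we please. We use each episode for one layer only. By the Markov property, visits to $x$ then behave like calls to a generative model at $x$.

**Lemma 4.2.** Let $\psi$ be a cover for $u$, let $\sigma$ be a policy, and let $n_1\ge L$. For any one layer, $O(n_1/\kappa+n_2)$ episodes w.h.p. provide $n_1/u(x)+n_2d^\sigma(x)$ visits to every $x$ in that layer with $u(x)<1$.

*Proof.* Run $\psi$ for $\lceil8n_1/\kappa\rceil$ episodes and $\sigma$ for $\lceil8n_2\rceil$ episodes. The expected number of visits is at least eight times the requirement, and so at least $8L$. Apply the Chernoff bound. ∎

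**Lemma 4.3.** Suppose $\mathrm{halt}(u)\le\varepsilon/(3H)$. Let $\pi$ be a deterministic policy, and let $\Delta:\mathcal X\to[0,H]$ satisfy
$$\Delta(x)\le\sqrt{\varepsilon u(x)}+P\Delta(x,\pi(x))\quad\text{whenever }u(x)<1.$$
Then $\mathbb E_\mu\Delta\le\varepsilon$.

*Proof.* Since $\sqrt{\varepsilon u}\le\frac{\varepsilon}{2H}+\frac{Hu}2$ and $P\Delta\le H$,
$$\Delta(x)\le\frac{\varepsilon}{2H}+\frac{3H}{2}u(x)+(1-u(x))\,P\Delta(x,\pi(x)).$$
This also holds when $u(x)=1$. Unrolling gives $\mathbb E_\mu\Delta\le\frac\varepsilon2+\frac{3H}2\mathrm{halt}(u)$. ∎

### 4.1 Replicable backward induction

Suppose first that $u$ and a cover are given. Like Hopkins et al. (2025), we choose actions layer by layer from softmax distributions. Before doing so, we add shared random shifts to the scores. The shifts leave only $O(L)$ competitive actions at each state, and only these need accurate estimates.

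> **Algorithm 2: $\mathsf{Plan}(u,\psi)$**
>
> Set $\pi(x)=1$ wherever $u(x)=1$. For $h=H,\dots,1$, treat the remaining $x\in\mathcal X_h$ as follows.
>
> 1. Draw independent exponentials $\xi(x,a)$ of mean $5L$, and define
> $$f_x(a)=\frac{10L^2}{\sqrt{\varepsilon u(x)}}\,Q^\pi(x,a)+\xi(x,a).$$
> 2. Estimate every $f_x(a)$ to within $L$. Let $C_x$ contain the actions whose estimate is within $3L$ of the largest.
> 3. For $a\in C_x$, compute an estimate $\hat f_x(a)$ that is accurate to $\rho/(84H\sqrt S)$.
> 4. Choose the actions $\pi(x)$ jointly by $\mathsf{Select}(\hat p_h)$, where $\hat p_h=\bigotimes_x\mathrm{softmax}(\hat f_x|_{C_x})$.

Here $Q^\pi(x,a)$ depends only on layers already fixed. We estimate it by visiting $x$, playing $a$, following $\pi$ and averaging the returns. Let $p_h=\bigotimes_x\mathrm{softmax}(f_x)$ be the exact distribution over all actions.

**Lemma 4.4.** Suppose $\psi$ is a cover for $u$ and $\mathrm{halt}(u)\le\varepsilon/(3H)$. Then Algorithm 2 uses
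$$\tilde O\Big(\frac{S^2H^7}{\rho^2\varepsilon^2}+\frac{SAH^5}{\varepsilon^2}\Big)$$
episodes. W.h.p. its output is $\varepsilon$-optimal, and each $\mathrm{dist}(\hat p_h,p_h)$ is at most $\rho/(168H)$ plus a negligible term.

*Proof.* When step 2 is accurate, actions in $C_x$ have $f_x(a)\ge\max f_x-5L$, and all others have $f_x(a)\le\max f_x-L$. The shifts at layer $h$ are independent of $u$ and $Q^\pi(x,\cdot)$. Lemma 2.2 therefore gives $|C_x|\le3L$, except with probability $(1-1/e)^{3L}\le e^{-L}$.

By Hoeffding's inequality, steps 2 and 3 need $\tilde O\big((AH^2+SH^4/\rho^2)/(\varepsilon u(x))\big)$ visits to $x$. Applying Lemma 4.2 to each layer gives the episode count.

Actions outside $C_x$ have total softmax probability at most $Ae^{-L}$. Lemma 2.1 then gives the bound on $\mathrm{dist}$.

Finally, w.h.p. all shifts are at most $5L^2$, and $\pi(x)\in C_x$ by Theorem 3.1. Hence $Q^\pi(x,\pi(x))\ge\max_aQ^\pi(x,a)-\sqrt{\varepsilon u(x)}$. For an optimal policy $\pi^*$, the function $\Delta=V^{\pi^*}-V^\pi$ thus satisfies the hypothesis of Lemma 4.3 with the policy $\pi^*$. ∎

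### 4.2 Replicable exploration

We start from $u\equiv1$ and repeatedly halve $u$ on states that account for much of the halting probability. Following one optimal policy per round, as R-max does, may reveal only one new state at a time. We replace the maximum over actions by a power mean. This spreads the search over all good actions, and $\tilde O(H)$ rounds suffice.

Let $q=4HL$ and $B_h=1+(H-h+1)/H$. For $x\in\mathcal X_h$, define
$$Q(x,a)=u(x)B_h+(1-u(x))\,PW(x,a),\qquad W(x)=\Big(\frac1A\sum_aQ(x,a)^q\Big)^{1/q}.\tag{3}$$
Both lie in $[u(x),B_h]$, and $B_h\le2$. Add a root $\circ$ with $W(\circ)=\beta+\mathbb E_\mu W\in[\beta,3]$. Put $W(\mathsf{stop})=1$ and
$$K(\mathsf{stop}\mid\circ)=\beta,\qquad K(y\mid\circ)=\mu(y),$$
$$K(\mathsf{stop}\mid x,a)=u(x)B_h,\qquad K(y\mid x,a)=(1-u(x))P(y\mid x,a).$$

The *tilted chain* evolves as follows, where an outcome $o$ is a state or $\mathsf{stop}$.

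- From the root, it moves to $o$ with probability $K(o\mid\circ)W(o)/W(\circ)$.
- At $x$, it picks action $a$ with probability $Q(x,a)^q/(AW(x)^q)$.
- It then moves to $o$ with probability $K(o\mid x,a)W(o)/Q(x,a)$.

The chain stops by layer $H$. Let $g$ be the law, on $\mathcal X\cup\{\circ\}$, of the place where it stops. This law is determined by $u$ and the MDP.

**Lemma 4.5.** We have $\mathrm{halt}(u)\le2W(\circ)=2\beta/g(\circ)$. If $u$ is halved on a set $G\subseteq\mathcal X$, the new values satisfy $W'(\circ)^q\le(1-g(G)/2)\,W(\circ)^q$.

*Proof.* Since $W(x)\ge A^{-1/q}\max_aQ(x,a)$ and $B_h\ge1$, backward induction gives $W(\circ)\ge A^{-H/q}\mathrm{halt}(u)\ge\mathrm{halt}(u)/2$.

For $x\in G\cap\mathcal X_h$, we have $PW'\le B_h-1/H$. Writing $u=u(x)$,
$$Q'(x,a)=u\,\frac{B_h+PW'(x,a)}2+(1-u)PW'(x,a)\le\Big(1-\frac1{4H}\Big)uB_h+(1-u)PW'(x,a).$$
So at every state, $Q'(x,a)/Q(x,a)$ is at most the expectation of a ratio over the next move of the tilted chain. This ratio is $W'(y)/W(y)$ for a move to $y$, $1-\frac1{4H}$ for a stop in $G$, and $1$ for any other stop. The same holds for $W'(\circ)/W(\circ)$.

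By Jensen's inequality, these bounds persist when both sides' ratios are raised to the power $q$. Also, $(W'(x)/W(x))^q$ equals the average of $(Q'/Q)^q$ over the chain's action. Backward induction gives
$$\big(W'(\circ)/W(\circ)\big)^q\le1-g(G)+\big(1-\tfrac1{4H}\big)^qg(G)\le1-g(G)/2.\qquad∎$$

Set
$$\theta=\frac1{128D},\qquad T=128L^2q+1,\qquad\alpha=\frac{\rho\sqrt\theta}{400LT}.$$
The next lemma, proved in Appendix A.1, estimates $g$ without multiplying $A$ by the precision $\alpha^{-2}$. It first obtains rough estimates for all actions. It then uses them as proposals in a rejection sampler for the chain.

**Lemma 4.6.** Given $u$ and a cover, a polynomial-time procedure $\mathsf{Estimate}$ uses $\tilde O\big(SAH^7/\varepsilon+SH^6/(\varepsilon\alpha^2)\big)$ episodes and returns a distribution $\hat g$ and a randomized policy $\sigma$. W.h.p., $\mathrm{hel}(\hat g,g)\le\alpha$ and
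$$d^\sigma(x)\ge\frac{\beta\,g(x)}{200\,u(x)}\quad\text{for all }x\in\mathcal X\text{ with }g(x)\ge\theta.$$

> **Algorithm 3: $\mathsf{Explore}$**
>
> Start with $u\equiv1$ and an empty mixture $\psi$, whose unassigned weight goes to an arbitrary policy. Repeat at most $T$ times:
>
> 1. Compute $(\hat g,\sigma)=\mathsf{Estimate}(u,\psi)$.
> 2. Let $\hat z=-\log_2(\hat g+\theta)$ and $v=2^{-\mathsf{Round}(\hat z)}$, where $\mathsf{Round}$ uses $k=L$.
> 3. If $v(\circ)\ge1/8$, return $(u,\psi)$.
> 4. Group the states with $v(x)\ge8\theta$ by their value of $v$. Let $G$ be the group with the largest total $v$, breaking ties by a fixed rule.
> 5. Halve $u$ on $G$, and add $\sigma$ to $\psi$ with weight $|G|/(DL)$.

**Lemma 4.7** (Convergence). W.h.p., Algorithm 3 maintains a cover throughout and returns $u$ with $\mathrm{halt}(u)\le\varepsilon/(3H)$. It uses $\tilde O\big(S^2H^{10}/(\rho^2\varepsilon)+SAH^8/\varepsilon\big)$ episodes.

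*Proof.* The cover condition is vacuous at the start. Consider a round that begins with a cover, and let $z=-\log_2(g+\theta)$. Both $z$ and $\hat z$ have entries in $[-\frac12,L-1]$. The map $s\mapsto\log_2(s^2+\theta)$ is $2/\sqrt\theta$-Lipschitz, so
$$\|\hat z-z\|_2\le2\alpha/\sqrt\theta\le1.\tag{4}$$
By Corollary 3.2, $v$ is within a factor of $4$ of $g+\theta$ in every coordinate.

If the algorithm returns, then $g(\circ)\ge\frac1{32}-\theta\ge\frac1{50}$. Lemma 4.5 gives $\mathrm{halt}(u)\le100\beta=\varepsilon/(3H)$.

Otherwise $v(\circ)\le1/16$, so $g(\circ)\le1/4$. States with $v(x)<8\theta$ have total $g$-mass at most $32\theta D=1/4$. The remaining states therefore have $g$-mass at least $1/2$ and total $v$ at least $1/8$. Each of them has $g(x)\ge\theta$, and hence $g(x)\ge v(x)/8$. There are at most $L$ groups, so
$$g(x)\ge\max\Big\{\theta,\frac1{64L|G|}\Big\}\quad\text{for all }x\in G.\tag{5}$$

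By Lemma 4.6 and $d^\sigma(x)\le1$, a state is halved only while $u(x)\ge\beta\theta/200$. This happens at most $L$ times, so the weights in $\psi$ sum to at most one. For $x\in G$, the new component of $\psi$ reaches $x$ with weighted probability at least
$$\frac{|G|}{DL}\cdot\frac{\beta}{200\,u_{\rm old}(x)}\cdot\frac1{64L|G|}=\frac{\kappa}{u_{\rm new}(x)}.$$
Earlier components keep their weights, so $\psi$ remains a cover.

By (5) and Lemma 4.5, each such round multiplies $W(\circ)^q$ by at most $1-\frac1{128L}$. Since $W(\circ)\in[\beta,3]$, there are at most $128Lq\ln(3/\beta)<T$ of them. The episode count follows from $T=\tilde O(H)$ and $\alpha^{-2}=\tilde O(SH^3/\rho^2)$. ∎

We can now prove the main theorem.

**Theorem 4.8.** Running $\mathsf{Explore}$ and then $\mathsf{Plan}$ is $\rho$-replicable and returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It takes time $\mathrm{poly}(S,A,H,1/\varepsilon,1/\rho,\log(1/\delta))$, and the number of episodes is
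$$\tilde O\left(\frac{S^2}{\rho^2}\Big(\frac{H^7}{\varepsilon^2}+\frac{H^{10}}{\varepsilon}\Big)+SA\Big(\frac{H^5}{\varepsilon^2}+\frac{H^8}{\varepsilon}\Big)\right).$$

*Proof.* Accuracy and the episode count follow from Lemmas 4.4 and 4.7. The time bound follows from Theorem 3.1 and Lemma 4.6.

For replicability, give each call to $\mathsf{Select}$, and the shifts $\xi$, separate blocks of the random seed. Define a *reference run* that uses these blocks but replaces $\hat z$ by $z$ and $\hat p_h$ by $p_h$. Its output depends only on the MDP and the seed.

Suppose a real run has agreed with the reference run on all calls to $\mathsf{Select}$ so far. The two runs then have the same $u$ and the same partial policy, and hence the same $z$ or $p_h$. Their next inputs are independent of the block used by the next call. Up to negligible terms, the probability that they first disagree at this call is at most

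- $42L\alpha/\sqrt\theta\le\rho/(8T)$ in an exploration round, by (4) and Corollary 3.2;
- $21\rho/(168H)=\rho/(8H)$ in a planning layer, by Lemma 4.4 and Theorem 3.1.

Summing over calls and including the negligible terms, a real run differs from the reference run with probability at most $\rho/2$. Two real runs have the same reference run, so they differ with probability at most $\rho$. ∎

### 4.3 Limitations

The powers of $H$ in Theorem 4.8 do not match the lower bound below. As in Hopkins et al. (2025), the policy may depend on the time step. Unlike the algorithm of Eaton et al. (2023), ours does not produce a replicable model of the MDP. The constants and the degree of the running time are large, and we make no claim about practical performance.

## 5 Lower bound

**Theorem 5.1.** There is a constant $c>0$ such that the following holds whenever $S,H\ge4$, $SH\ge1/c$ and $\varepsilon,\rho,\delta\le c$. Every $\rho$-replicable algorithm that returns an $\varepsilon$-optimal policy with probability $1-\delta$ needs $\Omega(S^2H^4/(\rho^2\varepsilon^2))$ episodes in the worst case. This holds even with known deterministic rewards.

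The proof is in Appendix A.2. In our normalization, the episodic lower bound of Hopkins et al. (2025) is $\tilde\Omega(S^2H^4/(\rho^2\varepsilon^2))$ *transitions*, so Theorem 5.1 is larger by a factor of $H$.

Even without replicability, $\Omega(SAH^2/\varepsilon^2)$ episodes are needed when $\varepsilon$ and $\delta$ are below absolute constants (Dann and Brunskill, 2015). For every fixed $H\ge4$, in the range of these two bounds, the optimal number of episodes is therefore
$$\tilde\Theta\Big(\frac{S^2}{\rho^2\varepsilon^2}+\frac{SA}{\varepsilon^2}\Big).$$

The next result, proved in Appendix A.3, shows that the power of $H$ in Theorem 5.1 is correct once $\rho\le1/\mathrm{poly}(S,A,H)$.

**Proposition 5.2.** There is an exponential-time $\rho$-replicable algorithm that returns an $\varepsilon$-optimal policy with probability $1-\delta$ using $\tilde O\big(S^2H^4/(\rho^2\varepsilon^2)+\mathrm{poly}(S,A,H)/\varepsilon^2\big)$ episodes.

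## 6 Related work

Replicable RL was introduced by Eaton et al. (2023) and, for generative models, by Karbasi et al. (2023). The closest work to ours is Hopkins et al. (2025). We keep their overall design, in which exploration produces a replicable classification of states and backward induction samples jointly from softmax distributions. That design draws on reward-free exploration (Jin et al., 2020) and on Ghazi et al. (2021). Their algorithm repeats a full exploration procedure about $S/\rho^2$ times and estimates all actions to high precision. Each of these steps costs $S^2A$, and Section 4 replaces both.

Correlated sampling is a standard route to replicability (Bun et al., 2023; Banihashem et al., 2026). Kindler et al. (2008) constructed a rounding scheme whose disagreement probability is linear in Euclidean distance, using exponential time. Hopkins et al. (2024) connected such schemes to replicable mean estimation and obtained the sample bound stated after Corollary 3.2, given a tiling oracle. Deb and Banerjee (2026) use that estimator and note the lack of an efficient version. To our knowledge, Theorem 3.1 provides the first one for bounded coordinates. Our window $\chi$ is inspired by the sine-squared density of Kindler et al. Merging and resampling on a tree appears in Lindsten et al. (2017), and the final exponential race is analyzed by Moulton and Jiang (2018).

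Several other ingredients have precedents in RL. Rewarding poorly known states is the idea behind R-max (Brafman and Tennenholtz, 2002). Backward induction with rollouts is due to Bagnell et al. (2003), and Dam et al. (2020) use power-mean backups in tree search. The tilted chain and its telescoping identity are in the spirit of Todorov (2006). Our lower bound follows Hopkins et al. (2025) in embedding sign estimation into an MDP. Its analysis uses the subadditivity of rotation sensitivity from Kindler and O'Donnell (2012).

## 7 Conclusion & future work

For a fixed horizon, replicability adds $\tilde\Theta(S^2/(\rho^2\varepsilon^2))$ episodes to the cost of tabular RL. Up to logarithms, this cost does not depend on the number of actions, and it can be achieved in polynomial time. The main remaining question is whether $\tilde O(S^2H^4/(\rho^2\varepsilon^2)+SAH^3/\varepsilon^2)$ episodes suffice for all parameter values. It would also be useful to extend Theorem 3.1 beyond product distributions.

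## A Proofs

### A.1 Proof of Lemma 4.6

The procedure makes a backward pass that computes $\sigma$ and an approximation $\hat W$ of $W$. A forward pass then samples the resulting chain. Put $\hat W(\mathsf{stop})=1$.

**Rough estimates.** Suppose $\hat W\le3$ has been computed on layer $h+1$. For $x\in\mathcal X_h$, define $\bar Q(x,a)$ and $\bar W(x)$ by (3), with $P\hat W$ in place of $PW$. A visit to $x$ with action $a$ and next state $y$ yields
$$Y=u(x)B_h+(1-u(x))\hat W(y)\in[u(x),3],\qquad\mathbb EY=\bar Q(x,a).$$
If $u(x)=1$, the next state is never used, and everything below is done without interaction.

For each action, let $\tilde Q(x,a)$ be the average of $O(Lq^2H^2/u(x))$ copies of $Y$. By the multiplicative Chernoff bound, w.h.p.
$$|\ln(\tilde Q(x,a)/\bar Q(x,a))|\le\frac1{qH}.\tag{6}$$
Define
$$\sigma(a\mid x)\propto\tilde Q(x,a)^{q-1},\qquad M_x=\max_a\tilde Q(x,a),\qquad N_x=8M_x\sum_a\tilde Q(x,a)^{q-1}.$$
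Then $\max\{u(x),\bar W(x)/2\}\le M_x\le3$.

**Trials.** A *trial* at $x$ consists of the following steps.

1. Draw $a\sim\sigma(\cdot\mid x)$.
2. Make $q$ batches of $b=\lceil72Lq/M_x\rceil$ visits with action $a$. Let $Z$ be the product of the $q$ batch averages of $Y$.
3. Accept with probability $\min\{1,\,Z/(8M_x\tilde Q(x,a)^{q-1})\}$.
4. On acceptance, pick a visit in the last batch with probability proportional to its $Y$. Output $\mathsf{stop}$ with probability $u(x)B_h/Y$, and otherwise output that visit's next state.

A trial uses $O(Lq^2/M_x)$ visits. Ignore the minimum in step 3 for the moment. By independence of the batches, the mass of accepting with action $a$ and outcome $o$ is
$$\bar Q(x,a)^{q-1}K(o\mid x,a)\hat W(o)/N_x.\tag{7}$$
These masses sum to $c_x=A\bar W(x)^q/N_x$. The power-mean inequality gives
$$\frac{\sum_a\tilde Q(x,a)^q}{\sum_a\tilde Q(x,a)^{q-1}}\ge\Big(\frac1A\sum_a\tilde Q(x,a)^q\Big)^{1/q}\ge A^{-1/q}M_x\ge M_x/2.$$
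With (6), this yields $1/44\le c_x\le e/8$. Call a trial with acceptance law (7) *ideal*.

The minimum in step 3 removes only negligible mass. An action with $\tilde Q(x,a)<M_x/2$ has mass in (7) at most $\sigma(a\mid x)\le2^{1-q}\le e^{-L}$. For any other action, $\bar Q=\bar Q(x,a)\ge M_x/4$. By (6), truncation requires $Z>e\bar Q^q$. By the AM–GM inequality, the average of all $qb$ values of $Y$ then exceeds $(1+1/q)\bar Q$. This has probability at most $e^{-b\bar Q/(9q)}\le e^{-2L}$. Moreover,
$$\mathbb EZ^2\le\bar Q^{2q}\big(1+3/(b\bar Q)\big)^q\le2\bar Q^{2q}.$$
Cauchy–Schwarz now bounds the removed mass by $e^{-L}$. We run polynomially many trials, so we may treat them all as ideal.

**Completing the backward pass.** Run $n_0=\lceil CHL/\alpha^2\rceil$ trials at $x$, for a large constant $C$. Let $\hat c_x$ be the fraction accepted, and set
$$\hat W(x)=(\hat c_xN_x/A)^{1/q},\qquad\omega(x)=q\ln\frac{\hat W(x)}{\bar W(x)}=\ln\frac{\hat c_x}{c_x}.$$
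W.h.p., $|\hat c_x/c_x-1|=O(\sqrt{L/n_0})$. Since $\alpha^2\le1/H$, this gives $|\omega(x)|\le1/H$. By induction over layers, $0<\hat W\le2e^{1/q}\le3$, as assumed above.

**The approximate chain.** Let $\nu$ be the path law of the tilted chain. Define a second path law $\bar\nu$ as follows. It leaves the root for $o$ with probability $K(o\mid\circ)\hat W(o)/\bar W(\circ)$, where $\bar W(\circ)=\beta+\mathbb E_\mu\hat W$. At $x$ it picks $a$ with probability $\bar Q(x,a)^q/(A\bar W(x)^q)$, and then $o$ with probability $K(o\mid x,a)\hat W(o)/\bar Q(x,a)$. By (7), an accepted ideal trial is exactly one step of $\bar\nu$. The two laws have the same support.

For a path $\tau$, let $\omega(\tau)$ be the sum of $\omega(x)$ over its $|\tau|$ states, so $|\omega(\tau)|\le1$. We claim that w.h.p.
$$\|\omega\|_{L^2(\nu)}\le\alpha/4.\tag{8}$$
For a fixed $\tau$, the sum $\sum_{x\in\tau}(\hat c_x/c_x-1)$ consists of at most $Hn_0$ martingale differences, each bounded by $44/n_0$. Here we stop the martingale if an earlier w.h.p. event fails. By Azuma's inequality, the sum is w.h.p. $O(\sqrt{HL/n_0})$. Passing to logarithms changes it by $O(HL/n_0)$. Thus $|\omega(\tau)|\le\alpha/8$ w.h.p., for $C$ large.

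The law $\nu$ does not depend on the samples. By Fubini's theorem and Markov's inequality, the paths that violate this bound w.h.p. have $\nu$-mass at most $\alpha^2/64$. This proves (8).

Now factor $\nu=\nu_{\rm act}\nu_{\rm mov}$ into the product of its action probabilities and the product of its move probabilities, and factor $\bar\nu$ likewise. Let $K(\tau)$ be the product of $K$ along $\tau$. Telescoping gives
$$\nu_{\rm act}(\tau)\,\nu_{\rm mov}(\tau)^q=\frac{K(\tau)^q}{A^{|\tau|}W(\circ)^q},\qquad\bar\nu_{\rm act}(\tau)\,\bar\nu_{\rm mov}(\tau)^q=\frac{K(\tau)^q\,e^{\omega(\tau)}}{A^{|\tau|}\bar W(\circ)^q}.$$
Therefore
$$\ln\frac{\bar\nu_{\rm act}}{\nu_{\rm act}}+q\ln\frac{\bar\nu_{\rm mov}}{\nu_{\rm mov}}=\omega+\text{constant}.$$
Apply $\mathbb E_{\bar\nu}-\mathbb E_\nu$ to both sides. Each logarithm on the left becomes a sum of conditional KL divergences, and so is nonnegative. Replacing $q$ by $1$ can thus only decrease the left side. Write $\eta=\mathrm{hel}(\nu,\bar\nu)$. Since $\mathrm{KL}\ge\mathrm{hel}^2$,
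$$2\eta^2\le\mathrm{KL}(\bar\nu\|\nu)+\mathrm{KL}(\nu\|\bar\nu)\le\sum_\tau(\bar\nu-\nu)\,\omega\le\eta^2+2\eta\|\omega\|_{L^2(\nu)}.$$
The last step uses $\bar\nu-\nu=(\sqrt{\bar\nu}-\sqrt\nu)^2+2\sqrt\nu(\sqrt{\bar\nu}-\sqrt\nu)$ and $|\omega|\le1$. By (8), $\eta\le\alpha/2$. The stopping law $\bar g$ of $\bar\nu$ then satisfies
$$\mathrm{hel}(\bar g,g)\le\alpha/2.\tag{9}$$

**Coverage by $\sigma$.** The probability that $\bar\nu$ visits $x\in\mathcal X_h$ is a sum over paths with $x_h=x$:
$$\bar d(x)=\frac{\hat W(x)}{\bar W(\circ)}\sum\mu(x_1)\prod_{i<h}\frac{\hat W(x_i)}{\bar W(x_i)}\cdot\frac{\bar Q(x_i,a_i)^{q-1}}{A\bar W(x_i)^{q-1}}\cdot K(x_{i+1}\mid x_i,a_i).$$
The power-mean inequality gives $A\bar W^{q-1}\ge\sum_a\bar Q^{q-1}$. By (6), the middle factor is therefore at most $e^{2/H}\sigma(a_i\mid x_i)$. We also have $\hat W/\bar W\le e^{1/H}$, $K\le P$ and $\bar W(\circ)\ge\beta$. Hence
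$$\bar d(x)\le e^3\,\bar W(x)\,d^\sigma(x)/\beta.\tag{10}$$
Once at $x$, the chain stops there with probability $u(x)B_h\sum_a\bar Q(x,a)^{q-1}/(A\bar W(x)^q)\le2u(x)/\bar W(x)$. So $\bar g(x)\le2e^3u(x)d^\sigma(x)/\beta$. If $g(x)\ge\theta\ge\alpha^2$, then (9) gives $\bar g(x)\ge g(x)/4$. Since $8e^3<200$, the claimed bound on $d^\sigma$ follows.

**The forward pass.** We draw $n=\lceil CDL/\alpha^2\rceil$ independent paths from $\bar\nu$, advancing all of them one layer at a time.

To leave the root, observe $y\sim\mu$. Stop with probability $\beta/4$, move to $y$ with probability $\hat W(y)/4$, and otherwise try again. W.h.p. this takes $O(nL/\beta)$ episodes in total.

To advance a path from $x$, repeat trials until one accepts, which w.h.p. takes $O(L)$ trials. W.h.p. only $O(n\bar d(x)+L)$ paths reach $x$. By (10) and the lower bounds on $M_x$, the number of visits needed at $x$ is
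$$O\Big(L^2q^2\Big(\frac{n\,d^\sigma(x)}\beta+\frac L{u(x)}\Big)\Big).$$

Let $\hat g$ be the empirical law of the stopping places. Bernstein's inequality gives $|\sqrt{\hat g}-\sqrt{\bar g}|=O(\sqrt{L/n})$ in every coordinate w.h.p. Thus $\mathrm{hel}(\hat g,\bar g)\le\alpha/2$, and (9) gives $\mathrm{hel}(\hat g,g)\le\alpha$.

**Episode count.** The backward pass needs $\tilde O((AH^4+H^3/\alpha^2)/u(x))$ visits to $x$. Applying Lemma 4.2 to each layer, it costs $\tilde O(SAH^7/\varepsilon+SH^6/(\varepsilon\alpha^2))$ episodes. By the same lemma, the forward pass costs $\tilde O(Hq^2(n/\beta+1/\kappa))=\tilde O(SH^5/(\varepsilon\alpha^2))$ episodes. All computations take polynomial time. ∎

### A.2 Proof of Theorem 5.1

**The instances.** Each layer has a waiting state, absorbing good and bad states, and $S-3$ coin states. An episode starts in the waiting state. Regardless of the actions taken, it leaves for a uniformly random one of the
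$$d=(S-3)(\lfloor H/2\rfloor-1)\ge SH/20$$
coin states in layers $2,\dots,\lfloor H/2\rfloor$.

Let $\Phi$ be the standard normal distribution function. At coin $i$, the first action leads to the good state with probability $\Phi(\vartheta_i)$, and every other action does so with probability $1-\Phi(\vartheta_i)$. Otherwise the episode moves to the bad state. The reward is $1$ in the good state after layer $\lfloor H/2\rfloor$, and $0$ elsewhere.

A policy defines $y\in\{\pm1\}^d$, with $y_i=1$ if it plays the first action at coin $i$. Its suboptimality is at least
$$\frac H{2d}\sum_i|2\Phi(\vartheta_i)-1|\,\mathbf 1[y_i\ne\operatorname{sign}\vartheta_i].$$
Draw $\vartheta\sim N(0,s^2I)$ with $s=208\varepsilon/H\le1$. Except with probability $e^{-\Omega(d)}$, at most $d/8$ coordinates have $|\vartheta_i|<s/10$. All others have $|2\Phi(\vartheta_i)-1|\ge s/13$. An $\varepsilon$-optimal policy then gives a vector $y$ within Hamming distance $d/4$ of $\operatorname{sign}\vartheta$. Call such a $y$ *correct*. By Hoeffding's inequality, any fixed $y$ is correct with probability at most $e^{-d/8}$.

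**Reduction to Gaussian means.** Suppose the algorithm uses $N$ episodes, and let $m=\lceil2N/d+\ln(d/\rho)\rceil$. Except with probability $\rho$, no coin is visited more than $m$ times. We can therefore simulate the algorithm from the signs of $m$ samples of $N(\vartheta_i,1)$ for each $i$. The simulation is $3\rho$-replicable. For $c$ small, Markov's inequality gives a seed for which, on average over $\vartheta$, two runs disagree with probability at most $9\rho$ and the output is incorrect with probability at most $1/8$. Fix this seed.

Let $X$ be the vector of sample means divided by $\sqrt{s^2+1/m}$. It is a standard Gaussian vector and is sufficient for $\vartheta$. The conditional probability $f_y(X)$ of output $y$ thus does not depend on $\vartheta$. For standard Gaussian vectors $X,X'$ with correlation $\cos t$, define
$$F(t)=1-\sum_y\mathbb E f_y(X)f_y(X').$$
The two runs have correlation $\cos\varphi=ms^2/(1+ms^2)$ for an acute angle $\varphi$, so $F(\varphi)\le9\rho$.

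We also have $F(k\varphi)\le kF(\varphi)$ for every positive integer $k$. To see this, take an independent copy $X^\perp$ of $X$. Draw one output at each point $\cos(j\varphi)X+\sin(j\varphi)X^\perp$ for $0\le j\le k$, and apply a union bound to consecutive pairs.

**Disagreement at larger angles.** Call $y$ *heavy* if $\mathbb Ef_y>e^{-d/16}$. There are at most $e^{d/16}$ heavy outputs, so their total probability is at most $1/8+e^{d/16}e^{-d/8}\le1/4$. Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb Ef(X)f(X')\le\|f\|_{1+\cos t}^2$ for acute $t$. Since $0\le f_y\le1$,
$$\mathbb Ef_y(X)f_y(X')\le(\mathbb Ef_y)^{1+\tan^2(t/2)}.$$
If $t\ge10/\sqrt d$ and $y$ is not heavy, the right side is at most $e^{-25/16}\mathbb Ef_y\le\frac14\mathbb Ef_y$. So $F(t)\ge1/2$ for all acute $t\ge10/\sqrt d$.

It follows that $\varphi<10/\sqrt d$. Take $k=\lceil10/(\varphi\sqrt d)\rceil$. Then $k\varphi\le20/\sqrt d$ is acute, so $1/2\le9\rho k$, which gives $\varphi\le360\rho/\sqrt d$. Since $\varphi^2/2\ge1-\cos\varphi=1/(1+ms^2)$, we obtain $m\ge d/(360\rho s)^2$ for $c$ small. This bound is at least $2(1+\ln(d/\rho))$. Hence $N=\Omega(d^2/(\rho s)^2)=\Omega(S^2H^4/(\rho^2\varepsilon^2))$. ∎

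### A.3 Proof of Proposition 5.2

Let $\lambda=\varepsilon/(4DL)$. Give each of the $A^D$ deterministic policies a *score* equal to $J(\pi)$ plus an independent shared exponential of mean $\lambda$. W.h.p. all shifts are at most $\varepsilon/2$, so every policy within $\lambda$ of the top score is $\varepsilon$-optimal. By Lemma 2.2, there are w.h.p. at most $3L$ such policies. By the same lemma, the top two scores differ by more than $\rho\lambda/4$, except with probability $\rho/4$.

Run Algorithm 3 with accuracy $\varepsilon'=\lambda/8$, replicability parameter $1/2$ and failure parameter $\rho\delta$. For each $x$ with $u(x)<1$, collect $O(SLH^2/(\varepsilon'u(x)))$ visits per action. W.h.p. the empirical model satisfies
$$|\hat R(x,a)-R(x,a)|+H\|\hat P(\cdot\mid x,a)-P(\cdot\mid x,a)\|_1\le\sqrt{\varepsilon'u(x)}$$
at these states. Complete the model arbitrarily elsewhere. For every $\pi$, Lemma 4.3 applied to $|\hat V^\pi-V^\pi|$ gives $\mathbb E_\mu|\hat V^\pi-V^\pi|\le\lambda/8$. After estimating $\mu$ from $O(SLH^2/\lambda^2)$ episodes, we know all scores to within $\lambda/4$. So far we have used $\tilde O(\mathrm{poly}(S,A,H)/\varepsilon^2)$ episodes.

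Keep the policies whose estimated score is within $\lambda/2$ of the largest. They include the top-scoring policy and all lie within $\lambda$ of it, so there are at most $3L$. Evaluate each to accuracy $\rho\lambda/8$ using $O(LH^2/(\rho\lambda)^2)=\tilde O(S^2H^4/(\rho^2\varepsilon^2))$ episodes, and return the one with the best estimated score.

The output is w.h.p. $\varepsilon$-optimal. Except with probability $\rho/2$, it is the top-scoring policy, which depends only on the MDP and the seed. The algorithm is therefore $\rho$-replicable. ∎
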